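\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\E{{\mathbb E}}
\newcommand\D{{\mathcal D}}
\newcommand\eps{\varepsilon}
\newcommand\id{\mathrm{id}}
\newcommand\pf[1]{\par\noindent{\bf #1.}\ }
\newcommand\fin{\hfill$\Box$\par\medskip}

\title{Limits of the identification of a deformed random field through mean Euler characteristics on axis-parallel domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a regular, normalized, stationary and isotropic Gaussian field on $\R^2$, and let $\theta$ be an orientation-preserving $\mathcal C^2$-diffeomorphism fixing the origin. Fournier showed that the mean Euler characteristics of the excursion sets of $X\circ\theta$, over axis-parallel segments and rectangles, leave at most two values for the complex dilatation of $\theta$ at each point. We prove that, up to rotations, at most two deformations fit these data, unless the columns of the Jacobian matrix are orthogonal along a whole horizontal or vertical line. We then show that the two solutions can have unrelated shapes: a pair of deformations is a locally uniform limit of pairs with identical data if and only if its two members have the same Jacobian determinant. If their Jacobian matrices are within a small $\delta$ of the identity, those of the approximations can be kept within $O(\delta^{1/3})$. The exponent $1/3$ is optimal for approximations with conjugate dilatations.

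\vspace{0.8cm}

A deformed random field is a composition $X_\theta=X\circ\theta$, where $X$ is stationary and isotropic and $\theta$ is a deterministic bijection of the plane. The model goes back to Sampson and Guttorp \cite{SG92}. All its departure from stationarity and isotropy is carried by $\theta$, so the basic inverse problem is to recover this map.

When a realization is observed on a dense grid, methods of recovery are given in \cite{AS08} and \cite{AC09}. Level sets and excursion sets are much poorer observations. They were used for linear deformations in \cite{C87}, and this approach has recently been extended in \cite{ADD25}.

For nonlinear deformations, Fournier \cite[Method 5.2]{F17} starts from the mean Euler characteristics of the excursion sets of $X_\theta$ over horizontal segments, vertical segments and their products. These data give the determinant of the Jacobian matrix and the norms of its columns. The scalar product of the columns is then known up to a sign at each point or, equivalently, the complex dilatation is known up to conjugation. She observes that both signs occur for linear maps. Two questions remain, and we know of no later work on them. How many choices of signs come from actual deformations? And how different can these deformations be?

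Section \ref{sec-count} deals with the first question. There are at most two solutions, except in a degenerate situation that can be read from the data, and in which there may be uncountably many.

The second question is our main subject. Two solutions give the same length to every horizontal or vertical segment and the same area to every set, so one might expect them to look alike. We show in Section \ref{sec-far} that only the equality of areas survives uniform approximation. For instance, one solution can be arbitrarily close to the identity, uniformly on $\R^2$, while the other is arbitrarily close to $(x,y)\mapsto(100x,y/100)$. Both are $\mathcal C^\infty$, their data agree exactly, and their bi-Lipschitz constants stay bounded as the approximation improves.

The construction, carried out in Section \ref{sec-constr}, uses corrugations in the manner of Nash \cite{N54} and Kuiper \cite{K55}; see \cite{G86} for the general theory. Such methods have been combined with a determinant constraint in \cite{MS99} and with a symplectic constraint in \cite{DL02}, where an infinite iteration yields Lipschitz or $\mathcal C^1$ maps. Here each point is corrugated at most six times, and a change of coordinates removes the remaining error, so the solutions are smooth. The corrugations can only start where the two induced metrics differ, which we arrange by a periodic pattern. We borrowed this idea from the periodic function without umbilics used in the counterexample to the Carath\'eodory conjecture announced by Alp\"oge, who credits J.-P. Smith (see \cite{AU26}); our patterns are different. A related uniqueness problem, in which the curl is prescribed instead of the norms of the columns, is studied in \cite{ZZL26}.

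There are three main results. Theorem \ref{thm-two} bounds the number of solutions. Theorem \ref{thm-main} constructs two solutions with prescribed approximate shapes. Theorem \ref{thm-small} does so near the identity, with the exponent $1/3$. In Section \ref{sec-ident}, we deduce a lower bound for every identification method based on these data.

\section{Notations and assumptions}
\label{sec-nota}

Points of $\R^2$ are written $z=(x,y)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and their suprema over $\R^2$ by $\|\cdot\|_\infty$. We set $v^\perp=(-v_2,v_1)$ and $\nabla^\perp H=(\nabla H)^\perp$. For a symmetric matrix $Q$, we write $Q(v,w)=v^TQw$. Length and area are denoted by $|\cdot|_1$ and $|\cdot|_2$. Smooth means $\mathcal C^\infty$.

The field $X$ satisfies the assumptions of \cite{F17}. It is centered, Gaussian, stationary, isotropic and almost surely $\mathcal C^2$. Its first and distinct second derivatives at a point have a non-degenerate joint law. Its covariance function $C$ satisfies $C(0)=1$ and $C''(0)=-I_2$.

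A \emph{deformation} is an orientation-preserving $\mathcal C^2$-diffeomorphism of $\R^2$ that fixes $0$, and $\D$ is the set of deformations. Two deformations are \emph{congruent} if they differ by left composition with a rotation; the deformed fields then have the same law. With $J_\theta$ the Jacobian matrix, we put
\[
a_\theta=\|\partial_x\theta\|,\qquad b_\theta=\|\partial_y\theta\|,\qquad c_\theta=\det J_\theta,\qquad F_\theta=\partial_x\theta\cdot\partial_y\theta .
\]
Thus $F^2=a^2b^2-c^2$, and the complex dilatation is $(a^2-b^2+2iF)/(a^2+b^2+2c)$. The bi-Lipschitz constant of $\theta$ is $L(\theta)=\max(\|J_\theta\|_\infty,\|J_\theta^{-1}\|_\infty)$.

Let $A_u(X_\theta,T)=\{z\in T: X_\theta(z)\ge u\}$, let $\chi$ be the Euler characteristic and let $\Psi$ be the standard Gaussian tail function. According to \cite[Theorem 12.4.2]{AT07} and \cite[Section 3]{F17},
\begin{equation}\label{eq-ec}
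\E[\chi(A_u(X_\theta,T))]=\Psi(u)+e^{-u^2/2}\times
\begin{cases}
\dfrac{|\theta(T)|_1}{2\pi}&\text{for a segment,}\\[2ex]
\dfrac{u\,|\theta(T)|_2}{(2\pi)^{3/2}}+\dfrac{|\partial\theta(T)|_1}{4\pi}&\text{for a rectangle.}
\end{cases}
\end{equation}

\begin{defn}
The \emph{data} of $\theta$ are the numbers (\ref{eq-ec}), for all levels $u$ and all axis-parallel segments and rectangles $T$. Two deformations are \emph{$\chi$-equivalent} if they have the same data. They are \emph{conjugate} if they have the same functions $a,b,c$ and opposite functions $F$.
\end{defn}

The following is essentially the content of \cite[Method 5.2]{F17}. In particular, conjugate deformations are $\chi$-equivalent.

\begin{prop}\label{prop-abc}
Two deformations are $\chi$-equivalent if and only if they have the same functions $a,b,c$. In that case, they are congruent if and only if they have the same function $F$.
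\end{prop}
\pf{Proof} The lengths and areas in (\ref{eq-ec}) are integrals of $a$, $b$ and $c$. Conversely, the segments give $a$ and $b$ by differentiation, hence the perimeters, and the rectangles at a level $u\neq0$ then give $c$. Finally, $a$, $b$ and $F$ agree exactly when $\theta_2\circ\theta_1^{-1}$ has an orthogonal Jacobian matrix everywhere, that is, when it is a rotation.\fin

\section{How many deformations fit the same data?}
\label{sec-count}

\begin{thm}\label{thm-two}
Let $\theta\in\D$. Assume that there is no horizontal or vertical line on which $a_\theta b_\theta=c_\theta$ identically. Then, up to congruence, at most two deformations have the same data as $\theta$.
\end{thm}

The set $\{F_\theta\ne0\}$ may have infinitely many components, so continuity alone does not give this result.

\medskip
\pf{Proof} We first show that the signs along two crossing segments determine the others. This is a uniqueness statement for a Goursat problem. When $a=b=1$, it is a classical property of Chebyshev nets (see \cite{M25} for background on these nets).

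\begin{lem}\label{lem-cross}
Let $\theta_1,\theta_2$ be $\chi$-equivalent, let $\mathcal I,\mathcal J$ be intervals and let $(x_0,y_0)\in\mathcal I\times\mathcal J$. If $F_{\theta_1}=F_{\theta_2}$ on $\mathcal I\times\{y_0\}$ and on $\{x_0\}\times\mathcal J$, then $F_{\theta_1}=F_{\theta_2}$ on $\mathcal I\times\mathcal J$.
\end{lem}
\pf{Proof} We may assume the intervals compact. Write $\partial_x\theta_j=ae^{i\alpha_j}$ and $\partial_y\theta_j=be^{i\beta_j}$, with $\mathcal C^1$ angles such that $\omega_j=\beta_j-\alpha_j\in(0,\pi)$. Then $F_{\theta_j}=ab\cos\omega_j$. The equality of the mixed derivatives of $\theta_j$ reads
\[
\partial_y\alpha_j=\frac{\partial_xb-\partial_ya\,\cos\omega_j}{a\sin\omega_j},\qquad
\partial_x\beta_j=\frac{\partial_xb\,\cos\omega_j-\partial_ya}{b\sin\omega_j}.
\]
Let $\alpha=\alpha_1-\alpha_2$, $\beta=\beta_1-\beta_2$ and $\omega=\beta-\alpha$. It follows that $|\partial_y\alpha|$ and $|\partial_x\beta|$ are at most $M|\omega|$ on $\mathcal I\times\mathcal J$, for some $M$. In particular, $\omega$, $\partial_y\alpha$ and $\partial_x\beta$ vanish on the two segments. Taking the alternating sum of $\beta-\alpha$ over the corners of the rectangle spanned by $(x_0,y_0)$ and $(x,y)$, we get
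\[
\omega(x,y)=\int_{x_0}^x\partial_x\beta(s,y)\,ds-\int_{y_0}^y\partial_y\alpha(x,t)\,dt .
\]
Hence the maximum $m$ of $|\omega|e^{-N(|x-x_0|+|y-y_0|)}$ on $\mathcal I\times\mathcal J$ satisfies $m\le2Mm/N$. Choosing $N>2M$ gives $\omega=0$.\fin

Suppose now that three deformations with the data of $\theta$ have pairwise distinct functions $F_1,F_2,F_3$. Recall that $F_1^2=F_2^2=F_3^2$. At some point $z_0=(x_0,y_0)$ we have $F_1=-F_3\neq0$. After exchanging the indices $1$ and $3$ if necessary, $F_2=F_1$ near $z_0$.

Let $\mathcal I\ni x_0$ and $\mathcal J\ni y_0$ be the largest intervals such that $F_1=F_2$ on $\mathcal I\times\{y_0\}$ and on $\{x_0\}\times\mathcal J$. They are closed, and $F_1=F_2$ on $\mathcal I\times\mathcal J$ by the lemma. So they are not both equal to $\R$.

If $x_1$ is an endpoint of $\mathcal I$, then $F_1=0$ on $\{x_1\}\times\mathcal J$. Indeed, if $F_1(x_1,y)\neq0$ for some $y\in\mathcal J$, then $F_1=F_2$ near $(x_1,y)$, hence on $\mathcal I'\times\{y\}$ for an interval $\mathcal I'\supsetneq\mathcal I$. The lemma extends the equality to $\mathcal I'\times\mathcal J$, against the maximality of $\mathcal I$. The same argument applies to an endpoint $y_1$ of $\mathcal J$.

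If both intervals had an endpoint, then $F_1=F_3=0$ on two adjacent sides of $\mathcal I\times\mathcal J$. The lemma would give $F_1(z_0)=F_3(z_0)$, which is false. So one interval is $\R$ and the other has an endpoint. Thus $F_1$ vanishes on a whole horizontal or vertical line, and $ab=c$ there.\fin

\begin{ex}
The assumption cannot be dropped. The shear $\theta(x,y)=(x+P(y),y)$, with $P(0)=0$, has $a=c=1$, $b=\sqrt{1+P'^2}$ and $F=P'$. Take $P'(y)=\sum_{n\in\Z}\pm\psi(y-n)$, where $\psi\ne0$ is smooth and supported in $(0,1)$. All choices of signs give the same data, and no two give congruent deformations.
\end{ex}

\section{Construction of conjugate deformations}
\label{sec-constr}

In this section, a \emph{pair} $(f,g)$ consists of two smooth orientation-preserving diffeomorphisms of $\R^2$ with the same Jacobian determinant. They need not fix $0$, but we keep the notations of Section \ref{sec-nota} and the word conjugate. We set
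\[
Q_{f,g}=J_f^TJ_f-J_g^TJ_g .
\]
The maps $f$ and $g$ have the same functions $a,b,c$ exactly when the diagonal of $Q_{f,g}$ is zero. We shall cancel this diagonal by adding matrices of rank one, built from
\[
\xi_1=(1,1),\quad \xi_2=(2,-1),\quad \xi_3=(1,-2),\qquad \sigma_1=1,\quad\sigma_2=\sigma_3=-1 .
\]
We write $\eta_i=\xi_i^\perp$, so that $\eta_1=(-1,1)$, $\eta_2=(1,2)$ and $\eta_3=(2,1)$. For any symmetric matrix $Q$ and any real $\lambda$, the matrix $Q+\sum_i\sigma_i\lambda_i\xi_i\xi_i^T$ has zero diagonal when
\begin{equation}\label{eq-coef}
\lambda_1=5\lambda,\qquad\lambda_2=\lambda+\frac{4Q_{11}-Q_{22}}{15},\qquad\lambda_3=\lambda+\frac{4Q_{22}-Q_{11}}{15}.
\end{equation}
Under sign conditions, the next proposition realizes such a correction by actual maps.

\begin{prop}\label{prop-complete}
For every $K\ge1$ there is $K'$ with the following property. Let $(f,g)$ be a pair with $L(f),L(g)\le K$. Let $\rho_1,\rho_2,\rho_3$ be smooth functions supported in a closed set $\Sigma$, and put
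\[
Q^0=Q_{f,g},\qquad Q^i=Q^{i-1}+\sigma_i\rho_i^2\,\xi_i\xi_i^T\quad(i=1,2,3).
\]
Assume that $Q^3$ has zero diagonal on $\R^2$ and that $F_f=-F_g$ outside $\Sigma$. Assume also that there are $\kappa,r>0$ with $r^2\le K\kappa$ such that, on $\Sigma$ and for each $i$,
\begin{equation}\label{eq-signs}
\|Q^0\|\le K\kappa,\qquad|\rho_i|\le r,\qquad\sigma_iQ^{i-1}(\eta_i,\eta_i)\le-\kappa,\qquad Q^3_{12}\ge\kappa .
\end{equation}
Then there are conjugate pairs $(\tilde f,\tilde g)$ with $\|\tilde f-f\|_\infty+\|\tilde g-g\|_\infty$ arbitrarily small, such that
\[
L(\tilde f)\le K',\qquad\|J_{\tilde f}-I_2\|_\infty\le\|J_f-I_2\|_\infty+K'r/\sqrt\kappa ,
\]
and likewise for $\tilde g$. If $\Sigma=\R^2$, then $F_{\tilde f}$ vanishes nowhere.
\end{prop}

\pf{Proof} We use two lemmas. In both, $(\xi,\eta,\sigma)$ is one of the three triples above. An \emph{oscillating remainder} is a function of the form $\eps E(z,\xi\cdot z/\eps,\eps)$, where $E(z,t,\eps)$ is smooth up to $\eps=0$, is $2\pi$-periodic in $t$, and vanishes for $z$ outside a fixed compact set.

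The first lemma adds one matrix of rank one while keeping the two determinants exactly equal.

\begin{lem}\label{lem-corr}
Let $(f,g)$ be a pair, $Q=Q_{f,g}$ and $q=Q(\eta,\eta)$. Let $\rho$ be smooth with compact support $S$, and assume that $\sigma q<0$ on $S$. For small $\eps>0$ there is a pair $(f_\eps,g_\eps)$, equal to $(f,g)$ outside $S$ and converging uniformly to $(f,g)$ as $\eps\to0$, such that
\[
Q_{f_\eps,g_\eps}-Q-\sigma\rho^2\xi\xi^T
\]
is an oscillating remainder. Moreover, consider the points of $S$ where $\|J_f^{\pm1}\|$, $\|J_g^{\pm1}\|$, $\|Q\|/|q|$ and $\rho^2/|q|$ are at most $N$. Uniformly on these points, for small $\eps$,
\begin{equation}\label{eq-bounds}
\|J_{f_\eps}^{\pm1}\|\le N',\qquad\|J_{f_\eps}-J_f\|\le N'|\rho|/\sqrt{|q|}+O(\eps),
\end{equation}
and likewise for $g_\eps$, where $N'$ depends only on $N$.
\end{lem}

\pf{Proof} \emph{The profile.} We work at a point $z$ of the open set $\{\sigma q<0\}$; all the objects below depend smoothly on $z$. Let $A=J_f(z)$, $B=J_g(z)$ and $c=\det A=\det B$. With $\zeta=\xi/\|\xi\|^2$, the basis $(\zeta,\eta)$ has determinant $1$. Put $p_A=\|A\eta\|^2$ and $k_A=(A\eta\cdot A\zeta)/p_A$, and define $p_B,k_B$ in the same way. Then $q=p_A-p_B$ and
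\[
\|A(t_1\eta+t_2\zeta)\|^2=p_A(t_1+k_At_2)^2+c^2t_2^2/p_A .
\]
For $k\in\R$, let $S_k=I_2+k\eta\xi^T$ and $Q_k=A^TA-(BS_k)^T(BS_k)$. Replacing $B$ by $BS_k$ only replaces $k_B$ by $k_B+k$. Therefore
\begin{equation}\label{eq-Qk}
\begin{gathered}
Q_k(\eta,\eta)=q,\qquad Q_k(\eta,\zeta)=Q(\eta,\zeta)-kp_B,\\
-\det Q_k=p_Ap_Bh^2\bigl(1+(\nu+k/h)^2\bigr),
\end{gathered}
\end{equation}
where $h=c|q|/(p_Ap_B)$ and $\nu=(k_B-k_A)/h$. The target $Q'=Q+\sigma\rho^2\xi\xi^T$ satisfies $Q'(\eta,\cdot)=Q(\eta,\cdot)$. Since $\sigma q<0$, it also satisfies
\begin{equation}\label{eq-target}
-\det Q'=-\det Q+|q|\rho^2=p_Ap_Bh^2(1+\nu^2+\bar\rho^2),\qquad\bar\rho=\frac{\rho\sqrt{|q|}}{h\sqrt{p_Ap_B}} .
\end{equation}

Consider
\[
\ell(\nu,s)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+(\nu+s\cos\tau)^2}\,d\tau .
\]
As a function of $s$, it is even, has a positive second derivative and tends to infinity. Thus $\ell^2-1-\nu^2=s^2n(\nu,s)$ with $n$ smooth and positive, and $s\mapsto s\sqrt{n(\nu,s)}$ is a diffeomorphism of $\R$. Inverting it gives a smooth function $s=s(\nu,\bar\rho)$, vanishing for $\bar\rho=0$, such that $\ell(\nu,s)^2=1+\nu^2+\bar\rho^2$.

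With this value of $s$, define $\tau(t)$ by
\[
\dot\tau=\frac{\ell(\nu,s)}{\sqrt{1+(\nu+s\cos\tau)^2}},\qquad\tau(0)=0 .
\]
By the definition of $\ell$, the function $\tau(t)-t$ is $2\pi$-periodic. We set
\[
k=hs\cos\tau,\qquad w=(\tau-t)\Bigl(\zeta-\frac{Q(\eta,\zeta)}q\,\eta\Bigr)+\frac{hs\,p_B\sin\tau}q\,\eta,\qquad G=I_2+\dot w\,\xi^T .
\]
Then $G\eta=\eta$ and $\det G=\dot\tau>0$. By (\ref{eq-Qk}), $Q_k(\eta,G\zeta)=Q(\eta,\zeta)$. By (\ref{eq-Qk}) and (\ref{eq-target}), $\dot\tau^2\det Q_k=\det Q'$. So $G^TQ_kG$ and $Q'$ have the same values on $(\eta,\eta)$ and on $(\eta,\zeta)$, and the same determinant. As $q\ne0$, we conclude that
\begin{equation}\label{eq-exact}
(AG)^T(AG)-(BS_kG)^T(BS_kG)=Q'\qquad\text{for all }t .
\end{equation}

\emph{The maps.} The functions $w(z,t)$ and $hs$ vanish where $\rho=0$, so they extend smoothly by zero to the whole plane. Let
\[
\Phi_\eps(z)=z+\eps w(z,\xi\cdot z/\eps).
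\]
Its Jacobian matrix is $G+O(\eps)$, and it is the identity outside $S$. For small $\eps$ it is a proper local diffeomorphism of $\R^2$, hence a diffeomorphism.

Let $\Gamma_\eps$ be the time-one map of the vector field $c^{-1}\nabla^\perp\bigl(-\eps^2chs\cos(\xi\cdot z/\eps)\bigr)$. It preserves the measure $c\,dx\,dy$. Consequently
\[
f_\eps=f\circ\Phi_\eps,\qquad g_\eps=g\circ\Gamma_\eps\circ\Phi_\eps
\]
form a pair. With $\vartheta=\xi\cdot z/\eps$ and $Z=c^{-1}\nabla^\perp(chs)$, the equations of the flow are
\[
z'=\eps\,hs\sin\vartheta\;\eta-\eps^2\cos\vartheta\;Z,\qquad\vartheta'=-\eps\cos\vartheta\;\xi\cdot Z .
\]
This system is smooth in $(z,\vartheta,\eps)$, periodic in $\vartheta$ and trivial for $\eps=0$. Hence $\Gamma_\eps(z)=z+\eps\gamma(z,\xi\cdot z/\eps,\eps)$, where $\gamma$ is smooth, periodic in its second variable, and $\gamma(z,\vartheta,0)=hs\sin\vartheta\;\eta$. Since $t+\xi\cdot w=\tau$, we obtain
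\[
\Gamma_\eps\circ\Phi_\eps(z)=z+\eps\bigl(w+\gamma(z+\eps w,\tau,\eps)\bigr)\Big|_{t=\xi\cdot z/\eps}.
\]
It follows that $J_{f_\eps}$ and $J_{g_\eps}$ are smooth functions of $(z,t,\eps)$, periodic in $t$, evaluated at $t=\xi\cdot z/\eps$. At $\eps=0$ these functions equal $AG$ and $B(G+k\dot\tau\eta\xi^T)=BS_kG$. The assertion on $Q_{f_\eps,g_\eps}$ now follows from (\ref{eq-exact}).

\emph{The bounds.} In this paragraph, constants depend only on $N$. At the points considered, $p_A$, $p_B$ and $c$ are bounded above and away from zero, so $h$ is bounded and comparable to $|q|$. Thus $\nu$ is bounded, by (\ref{eq-Qk}) with $k=0$, and $|\bar\rho|$ is bounded and comparable to $|\rho|/\sqrt{|q|}$. By compactness, $|s|+|\dot\tau-1|=O(|\bar\rho|)$ and $\dot\tau$ is bounded away from zero. So $\|G-I_2\|+\|S_k-I_2\|=O(|\bar\rho|)$ and $G^{-1}$, $S_k^{-1}$ are bounded. This gives (\ref{eq-bounds}).\fin

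An oscillating remainder is small, but its derivative need not be. The second lemma shows that this derivative averages out along nearly horizontal curves. For a smooth compactly supported function $p$, let $Y_p$ be the solution of
\[
\partial_xY+p\,\partial_yY=0,\qquad Y(0,y)=y .
\]

\begin{lem}\label{lem-aver}
Assume that $|p|\le1/4$ and that $p_\eps-p$ is an oscillating remainder. Then $\|Y_{p_\eps}-Y_p\|_\infty+\|\nabla Y_{p_\eps}-\nabla Y_p\|_\infty\to0$ as $\eps\to0$.
\end{lem}
\pf{Proof} Let $y_\eps(s)$ solve $y_\eps'=p_\eps(s,y_\eps)$ with $y_\eps(x)=y$. Then $Y_{p_\eps}(x,y)=y_\eps(0)$, and
\[
\partial_yY_{p_\eps}=\exp\int_x^0\partial_yp_\eps(s,y_\eps(s))\,ds,\qquad\partial_xY_{p_\eps}=-p_\eps\,\partial_yY_{p_\eps}.
\]
Only a fixed bounded range of $s$ matters. By Gronwall's lemma, $y_\eps$ converges to the trajectory of $p$, uniformly in $(s,x,y)$.

Write $\xi=(\xi^x,\xi^y)$ and $p_\eps-p=\eps E$, so that $\partial_yp_\eps=\partial_yp+\xi^y\partial_tE+O(\eps)$. We have $\xi^x+\xi^yp\ge1/2$ and, along the trajectory,
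\[
\frac d{ds}\Bigl(\frac{\eps E}{\xi^x+\xi^yp}\Bigr)=\partial_tE+O(\eps).
\]
So the integral of $\partial_tE$ is uniformly $O(\eps)$, which proves the lemma.\fin

We return to the proposition.

\emph{Corrugations.} Choose smooth functions $\psi_n$, $n\ge0$, supported in $\{n-1<\|z\|<n+1\}$, with $\sum\psi_n^2=1$. Enumerate the indices $(i,n)\in\{1,2,3\}\times\{0,1,\dots\}$ so that $n+2i$ is nondecreasing. If $i<i'$ and the supports of $\psi_n$ and $\psi_{n'}$ meet, then $(i,n)$ comes before $(i',n')$.

At step $m$, with index $(i,n)$, we apply Lemma \ref{lem-corr} to the current pair, with the $i$-th triple, $\rho=\psi_n\rho_i$ and a parameter $\eps_m$. Let $R_m$ be the remainder. It has compact support in $\Sigma$, and we require $\|R_m\|_\infty\le2^{-m}\kappa/10$.

This step is legitimate. Indeed, on the support of $\rho$, the current matrix $Q$ is the sum of $Q^{i-1}$, a multiple of $\xi_i\xi_i^T$ and the earlier remainders. Since $\|\eta_i\|^2\le5$, (\ref{eq-signs}) gives $\sigma_iq\le-\kappa/2$. We also have $\|Q\|\le K\kappa+12r^2+\kappa/10$, so $\|Q\|/|q|$ and $\rho^2/|q|$ are at most $28K$.

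Each compact set is affected by finitely many steps, and each point by at most six. For sufficiently small $\eps_m$, the limit maps $f_\infty,g_\infty$ are therefore smooth and as uniformly close to $f,g$ as we wish. Six applications of (\ref{eq-bounds}) give
\[
\|J_{f_\infty}^{\pm1}\|_\infty\le K_1,\qquad\|J_{f_\infty}-J_f\|_\infty\le K_1r/\sqrt\kappa ,
\]
and the same for $g_\infty$, with $K_1$ depending only on $K$. Both maps are proper local diffeomorphisms, so they form a pair, and
\[
Q_{f_\infty,g_\infty}=Q^3+\sum_mR_m .
\]

\emph{Removal of the remainders.} Let $M=Q^3+R_1+\dots+R_m$. On the open set $\{Q^3_{12}>\kappa/2\}$, which contains $\Sigma$, define
\[
p_m=\frac{-M_{11}}{M_{12}+\sqrt{M_{12}^2-M_{11}M_{22}}},\qquad
p_m^*=\frac{-M_{22}}{M_{12}+\sqrt{M_{12}^2-M_{11}M_{22}}} .
\]
These functions have compact support in $\Sigma$ and are at most $1/9$ in absolute value. We extend them by zero. The quadratic form $M$ vanishes on $(1,p_m)$ and on $(p_m^*,1)$ at every point of $\R^2$.

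Let $\Xi_m=(Y^*_{p_m^*},Y_{p_m})$, where $Y^*$ is defined like $Y$ with the roles of $x$ and $y$ exchanged. Then $\Xi_0=\id$. Once the earlier parameters are fixed, $p_m-p_{m-1}$ and $p_m^*-p_{m-1}^*$ are oscillating remainders in $\eps_m$. Fix a small $\eps_0\in(0,1/2)$. By Lemma \ref{lem-aver} and its symmetric version, we may also require at step $m$ that
\[
\|\Xi_m-\Xi_{m-1}\|_\infty+\|J_{\Xi_m}-J_{\Xi_{m-1}}\|_\infty\le2^{-m}\eps_0 .
\]
The value $\Xi_m(z)$ depends only on the slopes in the disc of radius $2\|z\|$ centered at $0$. So the sequence is eventually constant on every compact set. Its limit $\Xi$ is smooth and satisfies $\|\Xi-\id\|_\infty+\|J_\Xi-I_2\|_\infty\le\eps_0$, hence it is a diffeomorphism. We set
\[
\tilde f=f_\infty\circ\Xi^{-1},\qquad\tilde g=g_\infty\circ\Xi^{-1}.
\]
For small $\eps_0$, this pair satisfies the required estimates.

Let $p,p^*$ be the limits of the slopes. The columns of $J_\Xi^{-1}$ are multiples of $(1,p)$ and $(p^*,1)$, on which $Q_{f_\infty,g_\infty}$ vanishes. Thus $Q_{\tilde f,\tilde g}$ has zero diagonal, and $\tilde f,\tilde g$ have the same functions $a,b,c$.

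On $\Xi(\Sigma)$, the matrix $Q_{\tilde f,\tilde g}$ is invertible. There $F_{\tilde f}\neq F_{\tilde g}$, and so $F_{\tilde f}=-F_{\tilde g}\neq0$. Outside $\Sigma$, we have $(f_\infty,g_\infty)=(f,g)$ and $J_\Xi$ is diagonal, so the relation $F_f=-F_g$ is preserved. Hence the pair is conjugate.\fin

\section{How different can two solutions be?}
\label{sec-far}

The maps given by Proposition \ref{prop-complete} become deformations once their values at $0$ are subtracted. This at most doubles their uniform distance to a given deformation, and we do it without further mention.

\subsection{General case}

\begin{thm}\label{thm-main}
For every $L\ge1$ there is $L'$ with the following property. Let $\theta_1,\theta_2$ be smooth deformations with $L(\theta_1),L(\theta_2)\le L$. Assume that they have the same Jacobian determinant $c$, and that the first and second derivatives of $c$ are bounded. Then, for every $\eps>0$, there are smooth conjugate deformations $\tilde\theta_1,\tilde\theta_2$ such that
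\[
\|\tilde\theta_j-\theta_j\|_\infty\le\eps\quad\text{and}\quad L(\tilde\theta_j)\le L'\qquad(j=1,2).
\]
Moreover, $F_{\tilde\theta_1}$ vanishes nowhere. Up to congruence, their common data are therefore fitted by exactly two deformations, namely $\tilde\theta_1$ and $\tilde\theta_2$.
\end{thm}

\pf{Proof} The difficult condition in (\ref{eq-signs}) is the first sign condition, which asks that $g$ stretch the direction $\eta_1$ more than $f$ at every point. A periodic shear of large amplitude achieves this except near its turning lines. We deal with those lines by making the other map contract there.

\begin{lem}\label{lem-seed}
For every $M\ge1$ there are smooth functions $H_1,\dots,H_4$, $2\pi$-periodic in each variable, with the following property. If $P_j$ is the time-one map of $\nabla^\perp H_j$, $U=P_3\circ P_2\circ P_1$ and $V=P_4$, then
\[
\|\partial_xV\|\ge\max(1,M\|\partial_xU\|)\qquad\text{on }\R^2 .
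\]
\end{lem}
\pf{Proof} For positive constants $\Lambda_1,\Lambda_2,\Lambda_3$, put $\beta(y)=-\Lambda_2\sin y/(1+\Lambda_2^2\sin^2y)$ and
\[
H_1=\frac{\Lambda_1}4\sin2x\sin2y,\quad H_2=\frac12\beta(y)\sin^2x,\quad H_3=\Lambda_2\sin y,\quad H_4=\Lambda_3\sin x .
\]
Let $x\in\pi\Z$. The field $\nabla^\perp H_1$ is tangent to the vertical line of abscissa $x$, and its Jacobian matrix is diagonal along it. Thus $P_1(x,y)=(x,\bar y)$ and $\partial_xP_1(x,y)=(\alpha(\bar y),0)$, where $\alpha$ is continuous, positive, $\pi$-periodic and equal to $e^{-\Lambda_1}$ on $\pi\Z$. The map $P_2$ fixes $(x,\bar y)$, and at this point
\[
J_{P_2}=\begin{pmatrix}1&0\\\beta(\bar y)&1\end{pmatrix},\qquad J_{P_3}=\begin{pmatrix}1&\Lambda_2\sin\bar y\\0&1\end{pmatrix}.
\]
Hence $\|\partial_xU(x,y)\|=\alpha(\bar y)(1+\Lambda_2^2\sin^2\bar y)^{-1/2}$.

Choose $\Lambda_1$ with $e^{-\Lambda_1}<1/M$, then $\Lambda_2$ so large that this expression is less than $1/M$ for all $\bar y$. By continuity and periodicity, there is $s_0>0$ such that $\|\partial_xU\|\le1/M$ wherever $|\sin x|\le s_0$. Finally $\partial_xV=(1,-\Lambda_3\sin x)$, so it suffices to take $\Lambda_3s_0\ge M\|\partial_xU\|_\infty$.\fin

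Apply the lemma with $M=4L^2$, and rotate the four functions so that the horizontal direction is replaced by $e=\eta_1/\sqrt2$. For small $\eps'>0$, define $U_{\eps'}$ and $V_{\eps'}$ like $U$ and $V$, but from the vector fields
\[
c(z)^{-1}\,\nabla^\perp\bigl(\eps'^2c(z)H_j(z/\eps')\bigr).
\]
Their flows preserve $c\,dx\,dy$, so $f=\theta_1\circ U_{\eps'}$ and $g=\theta_2\circ V_{\eps'}$ form a pair. In the variable $\hat z=z/\eps'$, these fields become
\[
\nabla^\perp H_j(\hat z)+\eps'H_j(\hat z)\,(\nabla^\perp\log c)(\eps'\hat z).
\]
By the assumption on $c$, and since $c\ge L^{-2}$, they converge to $\nabla^\perp H_j$ uniformly with their first derivatives. So do the time-one maps and their compositions. Hence $U_{\eps'}(z)-z$ and $J_{U_{\eps'}}(z)-J_U(\hat z)$ tend to $0$ uniformly, and likewise for $V$.

For small $\eps'$, the pair $(f,g)$ is therefore uniformly close to $(\theta_1,\theta_2)$, and $L(f),L(g)$ are bounded in terms of $L$ alone. Furthermore,
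\[
\|J_f(z)e\|\le\frac{\|J_V(\hat z)e\|}{4L}+o(1),\qquad\|J_g(z)e\|\ge\frac{\|J_V(\hat z)e\|}L-o(1).
\]
As $\|J_Ve\|\ge1$, we may fix $\eps'$ so that $Q^0=Q_{f,g}$ satisfies $Q^0(\eta_1,\eta_1)\le-L^{-2}$ everywhere.

Now define $\lambda_i$ by (\ref{eq-coef}), with $Q=Q^0$ and a large constant $\lambda$, and put $\rho_i=\sqrt{\lambda_i}$. These functions are smooth, and $Q^3$ has zero diagonal. With errors bounded in terms of $L$,
\[
Q^1(\eta_2,\eta_2)=45\lambda+O(1),\qquad Q^2(\eta_3,\eta_3)=36\lambda+O(1),\qquad Q^3_{12}=9\lambda+O(1).
\]
So (\ref{eq-signs}) holds with $\Sigma=\R^2$, $\kappa=L^{-2}$, and $\lambda,r,K$ depending only on $L$. Proposition \ref{prop-complete} provides $\tilde\theta_1$ and $\tilde\theta_2$.

Since $F_{\tilde\theta_1}$ has no zero, the only continuous functions with the same square are $\pm F_{\tilde\theta_1}$. The last assertion follows from Proposition \ref{prop-abc}.\fin

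\subsection{Case of deformations close to the identity}

One might hope to exclude this phenomenon by assuming that the deformation is weak. The next theorem shows that it persists, and measures its size.

\begin{thm}\label{thm-small}
There are absolute constants $\delta_0,K_0>0$ such that the following holds for $0<\delta\le\delta_0$.
\begin{itemize}
\item[(i)] Let $\theta_1,\theta_2\in\D$ have the same Jacobian determinant and satisfy $\|J_{\theta_j}-I_2\|_\infty\le\delta$. For every $\eps>0$, there are smooth conjugate deformations $\tilde\theta_1,\tilde\theta_2$ with
\[
\|\tilde\theta_j-\theta_j\|_\infty\le\eps\quad\text{and}\quad\|J_{\tilde\theta_j}-I_2\|_\infty\le K_0\delta^{1/3}\qquad(j=1,2).
\]
\item[(ii)] Let $\theta_1=\mathrm{diag}(1+\delta,1-\delta)$ and $\theta_2=\mathrm{diag}(1-\delta,1+\delta)$. If $\tilde\theta_1,\tilde\theta_2\in\D$ are conjugate and $\|\tilde\theta_j-\theta_j\|\le\delta/10$ on $[0,1]^2$ for $j=1,2$, then
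\[
\max_j\|J_{\tilde\theta_j}-I_2\|_\infty\ge\delta^{1/3}/K_0 .
\]
\end{itemize}
\end{thm}

\pf{Proof} All the implied constants are absolute.

(i) The midpoint $m=(\theta_1+\theta_2)/2$ is a diffeomorphism. With $W=\frac12(\theta_1-\theta_2)\circ m^{-1}$, we have $\theta_1=(\id+W)\circ m$ and $\theta_2=(\id-W)\circ m$. Since
\begin{equation}\label{eq-div}
\det(I_2+J_W)-\det(I_2-J_W)=2\,\mathrm{div}\,W,
\end{equation}
we can write $W=\nabla^\perp H$. Put $v=m^{-1}-\id$. Then $J_v$ and the Hessian matrix $H''$ are $O(\delta)$.

We first make $v$ constant and $H$ affine on small squares. Let $\mathcal S_s=\Z^2+(-s,s)^2$. Fix a smooth compactly supported $\psi\ge0$, equal to $1$ on $[-0.45,0.45]^2$, whose integer translates sum to $1$. For $\eps'>0$, define
\begin{align*}
\bar v(z)&=\sum_{k\in\Z^2}\psi(z/\eps'-k)\,v(\eps'k),\\
\bar H(z)&=\sum_{k\in\Z^2}\psi(z/\eps'-k)\bigl(H(\eps'k)+\nabla H(\eps'k)\cdot(z-\eps'k)\bigr).
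\end{align*}
In the boundedly many terms that matter near a point $z_0$, the constants differ from $v(z_0)$ by $O(\delta\eps')$. The affine functions differ from the affine Taylor polynomial of $H$ at $z_0$ by $O(\delta\eps'^2)$ in value and by $O(\delta\eps')$ in gradient. Hence
\[
\|\bar v-v\|_\infty+\|\nabla\bar H-\nabla H\|_\infty=O(\delta\eps'),\qquad\|J_{\bar v}\|_\infty+\|\bar H''\|_\infty=O(\delta).
\]
Moreover, $J_{\bar v}$ and $\bar H''$ vanish on $\eps'\mathcal S_{0.45}$.

We next add a periodic pattern. Fix a smooth $1$-periodic function $P$ with $P'\ge-1$ everywhere and $P'\ge2$ on $[0.4,0.6]$. Then $P'(x)+P'(y)\ge1$ outside $\mathcal S_{0.4}$. Let $\kappa=\delta^{1/3}$ and
\begin{gather*}
\bar W=\nabla^\perp\bar H+\kappa\eps'\bigl(P(y/\eps'),P(x/\eps')\bigr),\qquad\bar m=(\id+\bar v)^{-1},\\
f=(\id+\bar W)\circ\bar m,\qquad g=(\id-\bar W)\circ\bar m .
\end{gather*}
The Jacobian matrices of $f$ and $g$ are $I_2+O(\kappa)$, and $\mathrm{div}\,\bar W=0$. By (\ref{eq-div}), $(f,g)$ is a pair if $\delta_0$ is small. It converges uniformly to $(\theta_1,\theta_2)$ as $\eps'\to0$. Writing $\bar m(z)=\eps'(\hat x,\hat y)$, we have
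\[
Q^0=2J_{\bar m}^T\bigl((J_{\bar W}+J_{\bar W}^T)\circ\bar m\bigr)J_{\bar m}
=2\kappa\bigl(P'(\hat x)+P'(\hat y)\bigr)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\delta).
\]
Where $(\hat x,\hat y)\in\mathcal S_{0.45}$, the matrices $J_f-I_2$ and $J_g-I_2$ are opposite and have zero diagonal. There $Q^0$ has zero diagonal and $F_f=-F_g$.

Let $\Sigma=\{z:(\hat x,\hat y)\notin\mathcal S_{0.4}\}$. Choose a smooth function $\varphi$ with values in $[0,1]$, supported in $\Sigma$ and equal to $1$ where $(\hat x,\hat y)\notin\mathcal S_{0.45}$. In (\ref{eq-coef}), take $Q=Q^0$ and let $\lambda$ be a large absolute multiple of $\delta$, so that the $\lambda_i$ are positive and $O(\delta)$. Put $\rho_i=\varphi\sqrt{\lambda_i}$.

The diagonal of $Q^3$ is $1-\varphi^2$ times that of $Q^0$, so it is zero. On $\Sigma$,
\[
\sigma_iQ^{i-1}(\eta_i,\eta_i)\le-4\kappa+O(\delta),\qquad Q^3_{12}\ge2\kappa-O(\delta).
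\]
For small $\delta_0$, Proposition \ref{prop-complete} applies with an absolute $K$ and $r=O(\sqrt\delta)$. The Jacobian matrices of the resulting maps are within $O(\kappa+\sqrt{\delta/\kappa})=O(\delta^{1/3})$ of $I_2$.

(ii) Let $d=\max_j\|J_{\tilde\theta_j}-I_2\|_\infty$; we may assume $d\le1$. Put $n=(\tilde\theta_1+\tilde\theta_2)/2-\id$ and $w=(\tilde\theta_1-\tilde\theta_2)/2$, so that $\|J_n\|,\|J_w\|\le d$. With $(e_1,e_2)$ the canonical basis, conjugacy gives
\begin{gather*}
(e_1+\partial_xn)\cdot\partial_xw=0,\qquad(e_2+\partial_yn)\cdot\partial_yw=0,\\
(e_1+\partial_xn)\cdot(e_2+\partial_yn)+\partial_xw\cdot\partial_yw=0 .
\end{gather*}
Thus $\partial_xw_1$, $\partial_yw_2$ and $\partial_yn_1+\partial_xn_2$ are $O(d^2)$. Inserting this in the first equation, we get
\[
\partial_xw_1=-\partial_xn_2\,\partial_xw_2+O(d^3)=\bigl(\partial_yn_1\,\partial_xw_2-\partial_xn_1\,\partial_yw_2\bigr)+O(d^3).
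\]
We integrate over $[0,1]^2$, where $|n_1|\le\delta/10$ and $|w_1-\delta x|\le\delta/10$. The left-hand side gives at least $8\delta/10$. By Green's formula, the bracket gives $-\oint n_1\,dw_2$, which is at most $4\delta/10$. Hence $\delta=O(d^3)$.\fin

\begin{rem}
Part (ii) uses the relation $F_{\tilde\theta_1}=-F_{\tilde\theta_2}$. We do not claim that $1/3$ is optimal among all $\chi$-equivalent pairs, whose functions $F$ may be equal in some regions and opposite in others.
\end{rem}

\section{Consequences for the identification of $\theta$}
\label{sec-ident}

If the approximation is only required on compact sets, the smoothness and boundedness assumptions of Theorem \ref{thm-main} can be removed. The assumption on the determinants cannot.

\begin{cor}\label{cor-closure}
Let $\theta_1,\theta_2\in\D$. There are $\chi$-equivalent deformations $\theta_1^n,\theta_2^n$ converging locally uniformly to $\theta_1,\theta_2$ if and only if $c_{\theta_1}=c_{\theta_2}$. In particular, a real functional on $\D$ that is continuous for locally uniform convergence and is determined by the data depends only on the Jacobian determinant.
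\end{cor}
\pf{Proof} Suppose that $\theta^n\to\theta$ locally uniformly in $\D$, and let $T$ be a rectangle. By the stability of the topological degree, the indicator function of $\theta^n(T)$ converges to that of $\theta(T)$ outside the null set $\theta(\partial T)$. So $|\theta^n(T)|_2\to|\theta(T)|_2$, and the condition is necessary.

Conversely, any $\theta\in\D$ is joined to $J_\theta(0)$ by the maps $z\mapsto\theta(sz)/s$, and then to the identity by linear maps. After a reparametrization of time, the velocity field of this isotopy is continuous, as is its spatial derivative. If $\theta$ preserves area, the isotopy can be chosen to do so, and the field has the form $\nabla^\perp H_s$. Truncate the field, or $H_s$ in the second case, outside a large disc and mollify it. This shows that $\theta$ is a locally uniform limit of smooth diffeomorphisms equal to the identity outside a compact set, which preserve area if $\theta$ does.

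Apply this to $\theta_1$ and to the area-preserving map $\theta_2\circ\theta_1^{-1}$. After composing the approximations and subtracting the values at $0$, we obtain pairs that converge to $(\theta_1,\theta_2)$ and satisfy the assumptions of Theorem \ref{thm-main}. That theorem gives sufficiency, and the last assertion follows by continuity.\fin

We call \emph{identification method} any map $\mathcal R:\D\to\D$ that depends only on the data; no regularity is required. On a compact set $T$, errors are measured by
\[
d_T(\theta,\theta')=\min_{\Omega\in O(2)}\ \max_{z\in T}\|\theta(z)-\Omega\,\theta'(z)\| .
\]

\begin{cor}\label{cor-lower}
Let $\theta_1,\theta_2$ and $L'$ be as in Theorem \ref{thm-main}, and let $T$ be a nonempty compact set. For every identification method $\mathcal R$, there are $j\in\{1,2\}$ and smooth deformations $\theta^n$ with $L(\theta^n)\le L'$ and $\|\theta^n-\theta_j\|_\infty\to0$, such that
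\[
\liminf_{n\to\infty}\,d_T\bigl(\mathcal R(\theta^n),\theta^n\bigr)\ge\tfrac12\,d_T(\theta_1,\theta_2).
\]
\end{cor}
\pf{Proof} Apply Theorem \ref{thm-main} with $\eps=1/n$. The method returns the same answer for $\tilde\theta_1$ and $\tilde\theta_2$, so one of its two errors is at least $\frac12d_T(\theta_1,\theta_2)-1/n$. We keep a subsequence along which the index is constant.\fin

Among smooth bi-Lipschitz area-preserving deformations, a given method can thus be stable in this sense at one congruence class at most.

\begin{ex}
Take $\theta_1=\id$ and $\theta_2=\mathrm{diag}(\Lambda,1/\Lambda)$, with $\Lambda$ as large as we please. Since $\|\nabla C\|\le1$, the covariance functions of $X_{\tilde\theta_j}$ and $X_{\theta_j}$ differ by at most $2\eps$ on $\R^2\times\R^2$. So a field whose covariance is uniformly close to a stationary and isotropic one can have exactly the same data as a field whose covariance is uniformly close to one with anisotropy ratio $\Lambda^2$.
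\end{ex}

\begin{rem}
The mean area of excursion sets and the mean length of level curves do not help. Over a bounded Borel set $B$, the first is $\Psi(u)|B|_2$. By the Kac--Rice formula \cite[Chapter 6]{AW09}, the second is $(2\pi)^{-1/2}e^{-u^2/2}\int_B\E\|J_\theta(z)^TN\|\,dz$, with $N$ a standard Gaussian vector. It depends only on the singular values of $J_\theta$, hence on $a^2+b^2$ and $c$.

On the other hand, one oblique observation is enough when $F_\theta$ vanishes nowhere, as in Theorem \ref{thm-main}. The image of the segment $\{(t,t):0\le t\le1\}$ has length $\int_0^1\sqrt{a^2+b^2+2F}\,(t,t)\,dt$. The mean Euler characteristic over this segment therefore reveals the sign of $F_\theta$, and determines $\theta$ up to congruence when added to the data.
\end{rem}

\end{document}
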